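\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\usepackage{cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Ke}{\mathcal{K}^{\rm e}}
\newcommand{\des}{{\operatorname{d}}}
\newcommand{\relu}{\operatorname{ReLU}}
\newcommand{\longthmtitle}[1]{\mbox{}{\textit{(#1):}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\title{\textbf{On the Forward Completeness of Optimal-Decay Safety Filters\\ for Fully Actuated Mechanical Systems}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
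\maketitle

\begin{abstract}
Optimal decay makes the second-order safety filter of a fully actuated mechanical system feasible and locally Lipschitz on its whole safe set. That set is unbounded in the velocity, so solutions may still escape to infinity in finite time. This paper determines when they cannot. We consider $n\ge2$ degrees of freedom, one smooth compact constraint on the configuration $q\in\R^n$, unbounded inputs, and desired controllers that are quadratic in the velocity up to terms of linear growth. Let $M$ be the inertia matrix and $\Gamma$ the weight of the quadratic program. The filter is forward complete for every constraint if and only if $\dot q^\top M\Gamma M\dot q$, multiplied by some positive function of $q$, is conserved by the velocity-quadratic part of the desired closed loop. If this condition fails and the data are analytic, then an open and dense set of constraint functions produces finite escape from some safe state, for every choice of class-$\Ke$ functions. In particular, take any revolute serial manipulator with nonconstant inertia matrix and a desired controller of linear growth. The usual least-squares torque filter has finite escape for generic constraint functions, and for some constraints from an open set of states. The filter with $\Gamma=M^{-1}$ never does.
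\end{abstract}

\section{Introduction}

A safety filter based on a control barrier function (CBF) changes a desired input as little as possible, subject to an inequality that guarantees set invariance~\cite{Ames}. For position constraints on mechanical systems, the inequality is usually obtained from an exponential or high-order CBF (HOCBF)~\cite{Nguyen,Xiao,Tan}. A compact constraint has critical points, where the relative degree vanishes and the inequality can be infeasible. Ong, Cohen, Molnar and Ames~\cite{Ong} showed that optimizing the decay rate along with the input, as in~\cite{Zeng}, removes this difficulty and gives a locally Lipschitz filter in closed form.

Feasibility and Lipschitz continuity give safety for as long as the solution exists. They do not say how long that is. The safe set is unbounded in the velocity, and the filter's correction is quadratic in the velocity. In the HOCBF literature, existence for all time is typically assumed, or invariance is stated on the maximal interval of existence; see the discussion in~\cite{Tan}. The invariance argument of~\cite[Prop.~4]{Ong} also needs existence for all time, and it is made for an arbitrary weight $\Gamma$ in the quadratic program (QP).

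The closest work concerns the states that a filter leaves unconstrained. Choi, Tomlin, Sastry and Sreenath~\cite{Choi} showed that these internal states can diverge, and gave sufficient minimum phase conditions under which they can be kept bounded. Stability and unbounded trajectories of linear systems with affine constraints are analyzed in~\cite{Mestres,Mousavi}. Energy-based CBFs and passivity-preserving filters are developed in~\cite{Singletary,Califano}. For equality constraints, Gauss's principle says that the inverse inertia matrix is the weight that produces workless constraint forces~\cite{Udwadia}, and other weights are known to produce other robot control laws~\cite{Peters}. We are not aware of an earlier result that characterizes the weights for which a safety filter has global solutions.

In this paper, we give such a characterization for fully actuated systems with a single smooth compact constraint and unbounded inputs. The desired controller may be quadratic in the velocity, up to terms of linear growth. We call a weight \emph{matched} if the squared speed that it induces is conserved, up to a configuration-dependent factor, by the quadratic part of the desired closed loop. We prove that the optimal-decay filter is forward complete for every constraint if and only if the weight is matched (Theorem~\ref{thm:main}). For analytic data this is a dichotomy: finite escape occurs either for no constraint function or for an open and dense set of them. The class-$\Ke$ functions and decay parameters have no influence on which case holds. We then give conditions under which the escape occurs from an open set of states, or from arbitrarily low speed. Finally, we show that no constant weight is matched on a revolute serial manipulator with nonconstant inertia, under either linear-growth or computed-torque desired controllers (Theorem~\ref{thm:arm}).

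The proofs use two classical ideas from geometry. A transversal vector field induces an affine connection on a hypersurface~\cite{Nomizu}. A geodesic of an affine connection can retrace a closed curve with increasing speed and be incomplete, as on the Clifton--Pohl torus~\cite{ONeill}. We show that every unmatched weight creates such a curve for a suitable constraint, and that the actual filter follows it.

\section{Preliminaries}

\textbf{Mechanical Systems:}
Consider the system\footnote{Smooth means $C^\infty$, and $\relu(s)=\max\{0,s\}$. A function $\alpha:\R\to\R$ is of class $\Ke$ if it is continuous, strictly increasing, and zero at zero. We write $\|v\|_G^2=v^\top Gv$, and $J$ for the rotation of the plane by $\pi/2$. The letter $K$ denotes positive constants that may change from line to line.}:
\begin{equation}\label{sys:mech}
M(q)\ddot q+C(q,\dot q)\dot q+g(q)=u,
\end{equation}
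with $q,u\in\R^n$ and $n\ge2$. Here $M$ is smooth and positive definite, $C$ is its Coriolis matrix, and $g$ is smooth. We write $v=\dot q$. Throughout, the desired controller $u=k_\des(q,v)$ is assumed to produce a closed loop of the form:
\begin{equation}\label{sys:desired}
\dot v=-N_q(v,v)+d(q,v).
\end{equation}
The map $N_q$ is symmetric and bilinear, and is smooth in $q$. The map $d$ is locally Lipschitz, with $\|d(q,v)\|\le K(1+\|v\|)$ for $q$ in any given compact set. We call $\ddot q=-N_q(\dot q,\dot q)$ the \emph{free motion}.

If $k_\des$ has linear growth in $v$, as for PD control with gravity compensation, the free motion is $M\ddot q+C\dot q=0$. A computed-torque controller $k_\des=Cv+g+Md$ gives $N=0$.

\textbf{Optimal-Decay HOCBFs:}
A \emph{constraint function} is a smooth $\psi:\R^n\to\R$ such that $\Sc=\{\psi\ge0\}$ is nonempty and compact, and $\nabla\psi\ne0$ where $\psi=0$. Given a smooth $\alpha_1\in\Ke$, define:
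$$
h=\nabla\psi^\top v+\alpha_1(\psi),\quad \Xc=\{(q,v)\mid\psi\ge0,\ h\ge0\}.
$$
Let $\alpha\in\Ke$ be locally Lipschitz, $\theta_\des\ge0$ and $p>0$. Let the weight $\Gamma(q)$ be smooth, symmetric and positive definite. The optimal-decay filter solves:
\begin{equation}\label{eq:QP}
\begin{aligned}
\min_{u\in\R^n,\ \omega\ge\theta_\des}\quad&\tfrac12\|u-k_\des\|_\Gamma^2+\tfrac12p(\omega-\theta_\des)^2\\
\text{s.t.}\quad&\dot h(q,v,u)\ge-\omega\alpha(h).
\end{aligned}
\end{equation}
We call $(\alpha_1,\alpha,\theta_\des,p)$ the \emph{tuning}. Introduce:
\begin{gather*}
G=M\Gamma M,\qquad B=\nabla\psi^\top G^{-1}\nabla\psi,\\
H_q(v)=v^\top\nabla^2\psi\,v-\nabla\psi^\top N_q(v,v).
\end{gather*}
The closed-form solution in~\cite[Lem.~4]{Ong} gives the closed loop:
\begin{equation}\label{sys:cl}
\begin{aligned}
\dot v&=-N_q(v,v)+d+\lambda G^{-1}\nabla\psi,\\
\lambda&=\frac{\relu(-a)}{B+\relu(\alpha(h))^2/p},\\
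a&=H_q(v)+\nabla\psi^\top d+\alpha_1'(\psi)\nabla\psi^\top v+\theta_\des\alpha(h).
\end{aligned}
\end{equation}
The standard HOCBF filter corresponds to $p=\infty$, $\theta_\des=1$. The next lemma records the local theory of~\cite{Ong} in this setting.

\begin{lemma}\label{lem:local}
System~\eqref{sys:cl} is locally Lipschitz near $\Xc$. A solution starting in $\Xc$ stays in $\Xc$ on its maximal interval $[0,T)$, and $\|v\|\to\infty$ if $T<\infty$. Moreover, $\dot h\le0$ at all points of $\Xc$ where $a\le0$.
\end{lemma}
\begin{proof}
If the denominator of $\lambda$ vanished at a point of $\Xc$, then $\nabla\psi=0$ and $h=\alpha_1(\psi)=0$ there, which is excluded. This gives the Lipschitz property. Next, $\dot h=a+\lambda B-\theta_\des\alpha(h)$. This is nonnegative where $h<0$, so $h\ge0$ is preserved. Then $\dot\psi\ge-\alpha_1(\psi)$, so $\psi\ge0$ is preserved. Since $\Sc$ is compact, only $v$ can escape. Finally, if $a\le0$ and $h\ge0$, then $\dot h=-\lambda\alpha(h)^2/p-\theta_\des\alpha(h)\le0$.
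\end{proof}

\begin{definition}\longthmtitle{Forward Completeness}
A state in $\Xc$ \textbf{escapes} if the solution of~\eqref{sys:cl} starting there has $T<\infty$. The filter is \textbf{forward complete} if no state in $\Xc$ escapes.
\end{definition}

\section{Forward Completeness of Optimal-Decay Filters}

A simple example shows why the weight matters. Take $\ddot q=u$ in the plane, $k_\des=0$ and $\psi=1-\|q\|^2$. Near the unit disc, let
$$
\Gamma^{-1}=I-\tfrac12\big(q(Jq)^\top+(Jq)q^\top\big).
$$
On the unit circle the correction points along $-q+\frac12Jq$. A motion $q=(\cos\vartheta,\sin\vartheta)$ therefore solves~\eqref{sys:cl} exactly when $\ddot\vartheta=\frac12\dot\vartheta^2$, and it escapes whenever $\dot\vartheta(0)>0$. In supplying the centripetal force, the filter also pushes forward. We now identify the weights for which this effect can never accumulate.

\subsection{Matched Weights}

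The derivative of $\frac12\|v\|_G^2$ along the free motion is the cubic form:
\begin{equation}\label{eq:cubic}
c_q(v)=\tfrac12\sum_{i=1}^nv_i\,v^\top\frac{\partial G}{\partial q_i}v-v^\top GN_q(v,v).
\end{equation}

\begin{definition}\longthmtitle{Matched Weight}
The weight $\Gamma$ is \textbf{matched} if there is a smooth $f:\R^n\to\R$ such that $e^{-2f(q)}\|v\|_G^2$ is constant along every free motion. Equivalently:
\begin{equation}\label{eq:matched}
c_q(v)=(\nabla f(q)^\top v)\,\|v\|_G^2\quad\text{for all }(q,v).
\end{equation}
\end{definition}

In geometric language, $G$ is conformal to a Killing tensor of the free motion. The condition can be checked without searching for $f$. Let $\Mc_1$ be the open set of all $q$ at which the polynomial $c_q(v)$ is not divisible by $\|v\|_{G(q)}^2$. On the interior of the complement of $\Mc_1$ we have $c_q(v)=\beta_q(v)\|v\|_G^2$ for a unique smooth one-form $\beta$. Let $\Mc_2$ be the part of that interior where $\mathrm d\beta\ne0$. We call $\Mc=\Mc_1\cup\Mc_2$ the \emph{mismatch set}.

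\begin{lemma}\label{lem:mismatch}
The weight is matched if and only if $\Mc=\emptyset$. If $G$ and $N$ are real analytic, then each of $\Mc_1$ and $\Mc$ is either empty or dense.
\end{lemma}
\begin{proof}
The set $\Mc$ is empty exactly when $\beta$ is defined and closed on all of $\R^n$. By the Poincar\'e lemma, this is~\eqref{eq:matched}. In the analytic case, the squared distance from $c_q$ to the space of cubics divisible by $\|v\|_{G(q)}^2$ is analytic in $q$. Hence $\Mc_1$ is empty or dense. If it is empty, then $\mathrm d\beta$ is analytic on $\R^n$, so $\Mc_2$ is empty or dense.
\end{proof}

\begin{proposition}\longthmtitle{Sufficiency}\label{prop:suff}
If $\Gamma$ is matched, then the filter is forward complete for every constraint function and every tuning. Solutions in $\Xc$ satisfy $1+\|v(t)\|\le e^{K(1+t)}(1+\|v(0)\|)$, with $K$ independent of the initial state.
\end{proposition}
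\begin{proof}
Let $E=1+\frac12e^{-2f}\|v\|_G^2$, which is comparable to $1+\|v\|^2$ for $q\in\Sc$. By~\eqref{sys:cl} and~\eqref{eq:matched}:
$$
\dot E=e^{-2f}\big(v^\top Gd+\lambda\dot\psi\big).
$$
On $\Xc$ we have $-a\le KE$, because $\theta_\des\alpha(h)\ge0$. If $\dot\psi\ge0$, then $h\ge\alpha_1(\psi)$, so the denominator of $\lambda$ is at least $B+\alpha(\alpha_1(\psi))^2/p$. This function has a positive minimum on $\Sc$. Therefore:
$$
\dot E\le KE\big(1+\relu(\dot\psi)\big).
$$
Let $\bar\psi=\max\psi$. Since $0\le\psi\le\bar\psi$ and $\dot\psi\ge-\alpha_1(\bar\psi)$:
$$
\int_0^t\relu(\dot\psi)\le\bar\psi+\alpha_1(\bar\psi)\,t.
$$
Gronwall's inequality gives the bound, and Lemma~\ref{lem:local} gives $T=\infty$.
\end{proof}

The choice $k_\des=0$, $\Gamma=M^{-1}$ is matched, since the free motion then conserves the kinetic energy. This proves the conclusion of~\cite[Prop.~4]{Ong} for~\eqref{sys:mech}, including existence for all time.

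\begin{corollary}\label{cor:ci}
The set $\Xc$ is control invariant for~\eqref{sys:mech}.
\end{corollary}

Every escape found below is thus caused by the filter, and another input would avoid it.

\subsection{Sliding Loops}

Where $\nabla\psi\ne0$, let $\xi=G^{-1}\nabla\psi/B$. This is the direction of the correction, normalized so that $\nabla\psi^\top\xi=1$. A free motion held on a level set of $\psi$ by an acceleration along $\xi$ satisfies:
\begin{equation}\label{sys:slide}
\ddot q=-N_q(\dot q,\dot q)-H_q(\dot q)\,\xi,\qquad\nabla\psi^\top\dot q=0.
\end{equation}
Because $\xi$ is $G$-orthogonal to the level set, the derivative of $\frac12\|\dot q\|_G^2$ is still $c_q(\dot q)$. Let $w=\dot q/\|\dot q\|_G$, and let a prime denote the derivative with respect to $G$-arclength $s$. Then $(\log\|\dot q\|_G)'=c_q(w)$ and:
\begin{equation}\label{sys:flow}
q'=w,\quad w'=-N_q(w,w)-H_q(w)\xi-c_q(w)w.
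\end{equation}
This \emph{sliding flow} preserves $\psi$ and lives on the manifold:
$$
\Uc=\{(q,w)\mid\nabla\psi\ne0,\ \nabla\psi^\top w=0,\ \|w\|_G=1\}.
$$

\begin{definition}\longthmtitle{Sliding Loop}
A \textbf{sliding loop} is a periodic orbit of~\eqref{sys:flow} along which $\psi>0$ and $H_q(w)<0$. Its \textbf{gain} is $\chi=\oint c_q(w)\,ds$. Its \textbf{multipliers} are the $2n-4$ eigenvalues of the linearized return map within its level of $\psi$. The loop is \textbf{nondegenerate} if no multiplier equals one.
\end{definition}

Under~\eqref{sys:slide}, each lap multiplies the speed by $e^\chi$. Reversing a loop gives a loop with gain $-\chi$. Loops depend only on $G$, $N$ and $\psi$. The following lemma shows that neither $d$ nor the tuning can suppress their effect.

\begin{lemma}\longthmtitle{Finite Escape}\label{lem:escape}
Suppose there is a sliding loop with $\chi>0$. Then, for every $d$ and every tuning, some state in the interior of $\Xc$ escapes. If $n=2$, or if all multipliers lie in the open unit disc, then a nonempty open set of states escapes. The same holds for $p=\infty$.
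\end{lemma}
\begin{proof}
\emph{Reduction to the sliding flow.} Write $v=\nu+\sigma\xi$, where $\sigma=\nabla\psi^\top v=h-\alpha_1(\psi)$. Then $\nu$ is tangent to the level set. For $\nu\ne0$, set $\rho=1/\|\nu\|_G$ and $w=\rho\nu$. We use $(q,w)\in\Uc$, $\rho$ and $h$ as coordinates.

Fix a compact neighborhood of the loop in $\Uc$ on which $\psi>0$ and $H_q(w)<0$. Consider states over this neighborhood with $h\in[0,1]$ and $\rho$ small. There $\sigma$ is bounded and:
$$
a=H_q(w)/\rho^2+O(1/\rho)<0.
$$
By Lemma~\ref{lem:local}, $h$ is nonincreasing and stays in $[0,1]$. Since $B>0$ here, this and the Lipschitz property also hold for $p=\infty$. From $\dot\sigma=H_q(v)+\nabla\psi^\top d+\lambda B$, the multiplier $\lambda$ cancels in $\dot\nu$:
\begin{align*}
\dot\nu&=-N_q(v,v)+d-\big(H_q(v)+\nabla\psi^\top d\big)\xi-\sigma\tfrac{\partial\xi}{\partial q}v\\
&=-N_q(\nu,\nu)-H_q(\nu)\xi+O(1/\rho).
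\end{align*}
Also $\dot q=\nu+O(1)$. In the time $s$ defined by $dt=\rho\,ds$, the pair $(q,w)$ thus satisfies~\eqref{sys:flow} up to an error $O(\rho)$, and $(\log\rho)'=-c_q(w)+O(\rho)$.

Take a section in $\Uc$ transverse to the loop, with coordinates $z\in\R^{2n-3}$ centered on the loop. Let $L$ be the derivative at $z=0$ of the return map of~\eqref{sys:flow}. Apply Gronwall's inequality over one lap, and use transversality. For small $\|z\|$ and $\rho$ and for $h\in[0,1]$, the solution of~\eqref{sys:cl} returns to the section after a time $t=O(\rho)$, with:
\begin{equation}\label{eq:return}
\begin{gathered}
z^+=Lz+R(z,\rho,h),\quad\|R\|\le K(\|z\|^2+\rho),\\
e^{-2\chi}\rho\le\rho^+\le e^{-\chi/2}\rho,\qquad0\le h^+\le h.
\end{gathered}
\end{equation}
This map is continuous for $\rho>0$. If an orbit of~\eqref{eq:return} stays in its domain forever, then $\rho_k\to0$ geometrically. The lap times are then summable and the speed diverges, so the initial state escapes.

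\emph{Existence of such an orbit.} We use the Lyapunov--Perron method. Choose $\kappa\in(e^{-\chi/2},1)$ different from the modulus of every eigenvalue of $L$. Let $\Pi_-$ and $\Pi_+$ be the spectral projections for moduli below and above $\kappa$. For small $\delta>0$, consider the sequences $(z_k,\rho_k,h_k)_{k\ge0}$ with:
$$
\|z_k\|\le\delta\kappa^k,\quad\delta^2e^{-2\chi k}\le\rho_k\le\delta^2\kappa^k,\quad0\le h_k\le1.
$$
They form a compact convex set in the product topology. With $R_j=R(z_j,\rho_j,h_j)$, map such a sequence to:
\begin{gather*}
\tilde z_k=\sum_{j<k}L^{k-1-j}\Pi_-R_j-\sum_{j\ge k}L^{k-1-j}\Pi_+R_j,\\
(\tilde\rho_{k+1},\tilde h_{k+1})=(\rho^+,h^+)(z_k,\rho_k,h_k),
\end{gather*}
and $(\tilde\rho_0,\tilde h_0)=(\delta^2,\frac12)$. Negative powers of $L$ are taken on the range of $\Pi_+$. Since $\|R_j\|\le K\delta^2\kappa^j$, the series converge uniformly and $\|\tilde z_k\|\le K\delta^2\kappa^k\le\delta\kappa^k$. The map is therefore a continuous self-map of the set. By the Schauder--Tychonoff theorem it has a fixed point. A fixed point satisfies $z_{k+1}=Lz_k+R_k$, so it is an orbit of~\eqref{eq:return}. It starts where $\psi>0$ and $h=\frac12$.

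\emph{Open set.} Choose $z=(e,\zeta)$, where $\zeta$ is the deviation of $\psi$ from its value on the loop. (There is no $e$ if $n=2$.) The sliding flow preserves $\psi$, so $\zeta^+=\zeta+O(\rho)$. If the multipliers lie in the open unit disc, then in a suitable norm and for small $z$:
$$
\|e^+\|\le\kappa_0\|e\|+K(|\zeta|+\rho),\qquad\kappa_0<1.
$$
Start with $\|e\|<\delta$, $|\zeta|<\delta^2$, $0<\rho<\delta^2$ and $0<h<1$. For small $\delta$, induction gives $\rho_k\le\delta^2e^{-k\chi/2}$, $|\zeta_k|\le K\delta^2$ and $\|e_k\|\le\delta$ for all $k$. All these states escape.
\end{proof}

\subsection{Necessity of Matching}

It remains to find a loop with nonzero gain. We look near a maximum of $\psi$, where the relative degree vanishes and the level sets are almost ellipsoids.

\begin{proposition}\longthmtitle{Existence of Loops}\label{prop:loop}
Let $\psi$ be a constraint function with a maximizer in the closure of $\Mc$. For every $k$, there are arbitrarily $C^k$-small smooth perturbations of $\psi$, supported in the interior of $\Sc$, after which there is a nondegenerate sliding loop with $\chi>0$.
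\end{proposition}
\begin{proof}
Each perturbation below is multiplied by a cutoff function that equals one near the maximizer. By reversal, it suffices to obtain $\chi\ne0$.

\emph{Coordinates.} Subtract a small quadratic to make the maximum nondegenerate. Then add a small affine function to move this local maximum to a point $q_0\in\Mc$.

Under a change of coordinates, $G$ transforms as a metric and $N$ as Christoffel symbols. The objects $H$, $c$, $\beta$ and~\eqref{sys:flow} are intrinsic. With $\bar q=q-q_0$, use the local coordinates:
$$
x=G(q_0)^{1/2}\big(\bar q+\tfrac12N_{q_0}(\bar q,\bar q)\big).
$$
In them, $G(0)=I$ and $N_0=0$. After a rotation:
$$
\psi=\psi(q_0)-Q(x)+O(\|x\|^3),\quad Q(x)=\textstyle\sum_ia_ix_i^2,\quad a_i>0.
$$

Call the plane spanned by the first two basis vectors $e_1,e_2$ \emph{good} if:
$$
\begin{cases}
c_0(e_1+ie_2)\ne0&\text{when }q_0\in\Mc_1,\\
\mathrm d\beta_0(e_1,e_2)\ne0&\text{when }q_0\in\Mc_2.
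\end{cases}
$$
Here $c_0$ is extended to complex vectors. Some orthonormal pair spans a good plane. This is clear for $\Mc_2$. For $\Mc_1$, every complex zero of $\sum_iw_i^2$ is a multiple of $b_1+ib_2$ with $b_1,b_2$ real and orthonormal. If $c_0$ vanished at all of them, it would be divisible by this square-free polynomial, by the Nullstellensatz. Goodness is thus the nonvanishing of a nontrivial analytic function on $SO(n)$. A small rotation of the eigenvectors of $Q$ makes the plane good.

\emph{A nondegenerate loop.} Substitute $x=\varepsilon y$. Sliding on the level $\psi(q_0)-\varepsilon^2$ becomes sliding on $\{Q_\varepsilon=1\}$, where:
$$
Q_\varepsilon(y)=\varepsilon^{-2}\big(\psi(q_0)-\psi(\varepsilon y)\big),
$$
with metric $G(\varepsilon y)$ and quadratic term $\varepsilon N_{\varepsilon y}$. These data are smooth in $\varepsilon$ through zero, and their cubic form is $\varepsilon c_{\varepsilon y}$. At $\varepsilon=0$ we obtain the geodesic flow of the ellipsoid $\{Q=1\}$:
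$$
y''=-\mu\nabla Q(y),\qquad\mu=2Q(y')/\|\nabla Q(y)\|^2.
$$
The ellipse in the $(y_1,y_2)$-plane is a closed geodesic, of length $\ell$. Its transverse linearization is:
\begin{equation}\label{eq:hill}
y_j''+2a_j\mu(s)y_j=0,\qquad j=3,\dots,n,
\end{equation}
where $\mu(s)>0$ depends only on $a_1$ and $a_2$. The monodromy of~\eqref{eq:hill} has determinant one. Its trace $\Delta(a_j)$ is an entire function of $a_j$, with:
\begin{equation}\label{eq:trace}
\Delta(0)=2,\qquad\frac{d\Delta}{da_j}(0)=-2\ell\oint\mu\,ds<0.
\end{equation}
The solutions of $\Delta=2$ are therefore isolated. After a small change of $a_3,\dots,a_n$, the ellipse is nondegenerate. By the implicit function theorem, it continues smoothly to a nondegenerate periodic orbit for small $\varepsilon>0$. This orbit is a sliding loop, because $H$ is negative definite near $q_0$.

\emph{The gain when $q_0\in\Mc_2$.} In this case $\chi=\oint\beta$. Expanding $\beta$ at the origin gives:
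$$
\chi=\varepsilon^2A\,\mathrm d\beta_0(e_1,e_2)+O(\varepsilon^3),
$$
where $A$ is the signed area of the ellipse. This is nonzero for small $\varepsilon>0$.

\emph{The gain when $q_0\in\Mc_1$.} Let $\mathbf n(\vartheta)=(\cos\vartheta,\sin\vartheta)$ in the $(y_1,y_2)$-plane. The function $c_0(J\mathbf n(\vartheta))$ is the sum of a first harmonic $F_1$ and a third harmonic $F_3$. Since the plane is good, $F_3\not\equiv0$. Let $\hat F_3$ be the homogeneous cubic with $\hat F_3(\mathbf n(\vartheta))=F_3(\vartheta)$, and define:
\begin{equation}\label{eq:P}
P(y)=\hat F_3(2a_1y_1,2a_2y_2).
\end{equation}
Replace $Q_\varepsilon$ by $Q_\varepsilon+\tau P$. For $(\varepsilon,\tau)$ near zero the loop persists, and its gain is $\varepsilon X(\varepsilon,\tau)$, where $X=\oint c_{\varepsilon y}(w)\,ds$ is smooth.

At $\varepsilon=0$, the reflections $y_j\mapsto-y_j$, $j\ge3$, are symmetries. Hence the loop is the planar convex curve $Q+\tau P=1$ near the ellipse, which we orient counterclockwise. Parametrize it by its outer normal $\mathbf n(\vartheta)$, and let $r_\tau(\vartheta)$ be its support function. Then $w=J\mathbf n$ and $ds=(r_\tau+\partial_\vartheta^2r_\tau)\,d\vartheta$. Integration by parts gives:
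$$
X(0,\tau)=-8\int_0^{2\pi}F_3\,r_\tau\,d\vartheta.
$$
At $\tau=0$ we have $\nabla Q=\|\nabla Q\|\mathbf n$ along the ellipse, so:
$$
\partial_\tau r_\tau=-P/\|\nabla Q\|=-\|\nabla Q\|^2F_3.
$$
Consequently:
\begin{equation}\label{eq:dX}
\partial_\tau X(0,0)=8\int_0^{2\pi}\|\nabla Q\|^2F_3^2\,d\vartheta>0.
\end{equation}
Thus $X$ is strictly increasing in $\tau$ near $(0,0)$. Replacing $\psi$ by $\psi-\eta P(x)$ corresponds to $\tau=\varepsilon\eta$. Fix an arbitrarily small $\eta>0$, and then a small $\varepsilon>0$. The numbers $X(\varepsilon,0)$ and $X(\varepsilon,\varepsilon\eta)$ differ, so at least one of $\psi$ and $\psi-\eta P$ has a nondegenerate loop with nonzero gain.
\end{proof}

We can now state the main result.

\begin{theorem}\longthmtitle{Characterization of Forward Completeness}\label{thm:main}
Consider~\eqref{sys:mech} with $n\ge2$, a desired controller satisfying~\eqref{sys:desired}, and any fixed tuning. The filter~\eqref{eq:QP} is forward complete for every constraint function if and only if $\Gamma$ is matched.

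Suppose that $\Gamma$ is not matched and that $G$ and $N$ are real analytic. Then there is a set of constraint functions, open in $C^3_{\rm loc}$ and dense in $C^k$ for every $k$, for each of which some interior state of $\Xc$ escapes. This set does not depend on $d$ or on the tuning, and the conclusion includes $p=\infty$.
\end{theorem}
\begin{proof}
Sufficiency is Proposition~\ref{prop:suff}. If $\Gamma$ is not matched, Lemma~\ref{lem:mismatch} provides $q_0\in\Mc$. Apply Proposition~\ref{prop:loop} to $1-\|q-q_0\|^2$, and then Lemma~\ref{lem:escape}.

For the second statement, consider the constraint functions that have a nondegenerate sliding loop with $\chi>0$. A $C^3$-small change of $\psi$ is a $C^1$-small change of~\eqref{sys:flow}, so this set is open. By Lemma~\ref{lem:mismatch}, $\Mc$ is dense, so Proposition~\ref{prop:loop} applies to every constraint function and the set is dense. Lemma~\ref{lem:escape} completes the proof.
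\end{proof}

\begin{remark}
For a desired controller of linear growth, the free motion is the geodesic flow of $M$. A generic metric has no quadratic first integral other than the constant multiples of its energy~\cite{Kruglikov}. For any $M$ with this property, Theorem~\ref{thm:main} leaves only the weights $\Gamma=e^{2f}M^{-1}$. Existence of solutions for all constraints then forces the correction to have the direction prescribed by Gauss's principle.
\end{remark}

\section{Stronger Forms of Finite Escape}

For $n\ge3$, the escaping states in Theorem~\ref{thm:main} could have measure zero. In any dimension, they could be very fast. This section shows that neither feature is inherent in the phenomenon.

\subsection{Escape from Open Sets}

For $n=2$, Lemma~\ref{lem:escape} already gives an open set of escaping states in Theorem~\ref{thm:main}. In higher dimensions, the growth of the speed can itself make a loop attracting.

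\begin{proposition}\label{prop:open}
Let $q_0\in\Mc_1$. There is a constraint function, with $\Sc$ in any given neighborhood of $q_0$, such that a nonempty open set of states escapes for every $d$ and every tuning. This property persists under $C^3$-small changes of $\psi$.
\end{proposition}
\begin{proof}
Use the coordinates $x$ and a good plane from the proof of Proposition~\ref{prop:loop}. Take $a_1=a_2=1$ and small distinct $a_3,\dots,a_n>0$. By~\eqref{eq:trace}, the traces $\Delta(a_j)$ are distinct and lie in $(-2,2)$. The multipliers are then simple and nonreal.

Let $P$ be as in~\eqref{eq:P}. Central symmetry gives $X(0,0)=0$, so by~\eqref{eq:dX} we can fix a small $\tau>0$ with $X_*=X(0,\tau)>0$. For small $\tau$, the multipliers $m_j,\bar m_j$ of the planar loop on $\{Q+\tau P=1\}$ are still simple and nonreal. Choose a smooth $\Phi$ that equals $2-Q-\tau P$ on $\{Q\le3\}$, is negative elsewhere, and equals $-1$ outside a compact set. For small $\varepsilon$, the function $\psi=\Phi(x/\varepsilon)$, extended by $-1$, is a constraint function with $\Sc$ close to $q_0$.

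In the variable $y=x/\varepsilon$, the metric is $I+\varepsilon G_1(y)+O(\varepsilon^2)$ with $G_1$ linear in $y$, and the quadratic term is $O(\varepsilon^2)$. The loop on $\{\Phi=1\}$ persists, with gain $\chi=\varepsilon X_*+O(\varepsilon^2)$. We claim that:
\begin{equation}\label{eq:mult}
\log|m_j|^2=-\chi+O(\varepsilon^2).
\end{equation}

Consider the metrics $I+Y(y)$ with $N=0$, where $Y$ is a small linear map from $\R^n$ to the symmetric matrices. Since $m_j$ is simple, $\Lambda(Y)=\log|m_j|^2+\chi$ is a smooth function of $Y$. It is invariant under the finite group generated by the reflections $y_i\mapsto-y_i$, $i\ge3$, because these preserve $\Phi$ near $\{\Phi=1\}$ and fix the unperturbed loop.

Suppose that $Y$ is itself invariant. Then the loop stays in the plane. For $j\ge3$, the component $\xi_j$ is odd in $y_j$ and even in the other transverse variables. The transverse linearization of~\eqref{sys:slide} therefore splits into the equations:
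$$
\ddot y_j=-H_y(\dot y)\,\frac{\partial\xi_j}{\partial y_j}\,y_j,
$$
with coefficients evaluated on the loop. Each preserves area in $(y_j,\dot y_j)$. One lap multiplies the speed by $e^\chi$, so the determinant in the variables $(y_j,w_j)$ is $e^{-\chi}$. This determinant is $|m_j|^2$, and hence $\Lambda(Y)=0$.

In particular $\Lambda(0)=0$, and the differential of $\Lambda$ at zero is an invariant linear functional that vanishes on all invariant $Y$. Averaging over the group shows that it vanishes on every $Y$. This proves~\eqref{eq:mult}. For small $\varepsilon>0$ we thus have $\chi>0$ and $|m_j|<1$ for all $j$. These conditions are $C^3$-open in $\psi$, and Lemma~\ref{lem:escape} applies.
\end{proof}

\subsection{Escape from Low Speed}

For $n=2$, every closed regular level curve $\gamma$ carries a periodic orbit of~\eqref{sys:flow}. Its gain is the explicit, parametrization-independent integral:
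\begin{equation}\label{eq:gain2}
\chi(\gamma)=\oint_\gamma\frac{c_q(\dot q)}{\|\dot q\|_G^2}\,dt.
\end{equation}

\begin{proposition}\label{prop:planar}
Let $n=2$, and let $\gamma$ be a component of $\partial\Sc$ along which $H_q(v)<0$ for all nonzero tangent vectors $v$.
\begin{enumerate}
\item If $\chi(\gamma)\ne0$, then a nonempty open set of states escapes. If also $d=0$, then every nonzero velocity tangent to $\gamma$ in the direction of positive gain escapes, however small it is.
\item If $\gamma$ meets $\Mc$, then $\chi(\gamma)\ne0$ after an arbitrarily small smooth deformation of $\gamma$.
\end{enumerate}
\end{proposition}
\begin{proof}
If $\chi(\gamma)\neq0$, the nearby positive level curves are sliding loops with nonzero gain, so Lemma~\ref{lem:escape} applies. If $d=0$, a solution of~\eqref{sys:slide} on $\gamma$ has $h=0$ and $a=H_q(v)<0$. It therefore solves~\eqref{sys:cl}. Its speed grows by the factor $e^\chi$ in each lap, and its lap times are summable.

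For the second statement, suppose that~\eqref{eq:gain2} vanishes on all curves near $\gamma$. Then they all solve its Euler--Lagrange equation. Near a point of $\gamma\cap\Mc$, write them as graphs $q_2=\varphi(q_1)$, exchanging the coordinates if needed. With $\mathcal L(q,b)=c_q(1,b)/\|(1,b)\|_G^2$ and $b=\varphi'$, the equation reads:
$$
\mathcal L_{q_2}-\mathcal L_{q_1b}-b\mathcal L_{q_2b}-\varphi''\mathcal L_{bb}=0.
$$
It holds on an open set of $(q,b,\varphi'')$, so $\mathcal L_{bb}=0$ there. Since $\mathcal L$ is rational in $b$, we get $\mathcal L=\beta_1(q)+\beta_2(q)b$ for all $b$. The equation now says $\mathrm d\beta=0$. Both facts hold near the chosen point, which contradicts its membership in $\Mc$.
\end{proof}

\section{Application to Manipulator Control}

Consider a fixed-base serial manipulator with $n\ge2$ revolute joints, described by its joint angles. We use only two facts about it. The matrix $M$ is analytic and $2\pi$-periodic in each angle. The entry $M_{nn}$ is constant, because it is the moment of inertia of the last link about its own joint axis.

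\begin{theorem}\longthmtitle{Revolute Manipulators}\label{thm:arm}
Suppose that $M$ is not constant.
\begin{enumerate}
\item Let $k_\des$ have linear growth in $v$. Then $\Gamma=M^{-1}$ is matched. No constant $\Gamma$ is matched, and for each of them $\Mc_1$ is dense.
\item Let $k_\des$ be a computed-torque controller. Then $\Gamma=M^{-2}$ is matched, whereas $\Gamma=M^{-1}$ and all constant weights are not.
\end{enumerate}
In all the unmatched cases, finite escape occurs for an open and dense set of constraint functions, whatever the tuning. For a constant weight in the first case, some constraints produce escape from an open set of states.
\end{theorem}
\begin{proof}
In the first case, $\Gamma=M^{-1}$ gives $G=M$, and the kinetic energy is conserved. Now let $\Gamma$ be constant. Let $W=M^{-1}$, and let $z=Mv$ be the momentum. Then $\|v\|_G^2=z^\top\Gamma z$, and Hamilton's equations for the free motion give:
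$$
c_q(v)=-\tfrac12\sum_i(\Gamma z)_i\,z^\top\frac{\partial W}{\partial q_i}z.
$$
Suppose that $\Mc_1=\emptyset$, so this cubic in $z$ is divisible by $z^\top\Gamma z$ for every $q$. Take Fourier coefficients in $q$. For each $k\in\mathbb Z^n$, the polynomial $z^\top\Gamma z$ divides:
$$
(k^\top\Gamma z)\,(z^\top\widehat W_kz).
$$
For $k\ne0$, the first factor has nonzero real zeros, so it is coprime to $z^\top\Gamma z$. Hence $\widehat W_k$ is a scalar multiple of $\Gamma$. It follows that $W=\widehat W_0+\phi(q)\Gamma$ for a scalar function $\phi$. The quantity:
$$
M_{nn}=e_n^\top(\widehat W_0+\phi\Gamma)^{-1}e_n
$$
is strictly decreasing in $\phi$ as long as the matrix is positive definite. As $M_{nn}$ is constant, so are $\phi$ and $M$, a contradiction. By Lemma~\ref{lem:mismatch}, $\Mc_1$ is dense.

In the second case $N=0$, and $\Gamma=M^{-2}$ gives $G=I$, which is matched. Suppose that $G=M$, or that $G=M\Gamma M$ with $\Gamma$ constant, and that the weight is matched. Every quadratic first integral of $\ddot q=0$ has polynomial coefficients~\cite{Thompson}. Thus $e^{-2f}G$ is polynomial, and $G/\operatorname{tr}G$ is both rational and periodic. It is therefore constant. For both forms of $G$ this makes $M$ a scalar function times a constant matrix. For the second form, take the positive square root of:
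$$
\Gamma^{1/2}G\Gamma^{1/2}=(\Gamma^{1/2}M\Gamma^{1/2})^2.
$$
Since $M_{nn}$ is constant, $M$ is constant, again a contradiction.

The final statements follow from Theorem~\ref{thm:main} and Proposition~\ref{prop:open}.
\end{proof}

As an example, the planar two-link arm has:
$$
M=\begin{bmatrix}I_1+2I_2\cos q_2&I_3+I_2\cos q_2\\ I_3+I_2\cos q_2&I_3\end{bmatrix},\qquad I_2>0.
$$
With gravity compensation $k_\des=g$ and the usual weight $\Gamma=I$, we have $d=0$ and:
$$
c_q(v)=-I_2\sin q_2\;v_1\,(v_1+v_2)\,(Mv)_2.
$$
A nonzero product of three real linear forms is not divisible by a definite quadratic form. Hence $\Mc=\{\sin q_2\ne0\}$. By Proposition~\ref{prop:planar}, a generic closed boundary that is strictly convex for the metric $M$ has nonzero gain. An arm that starts along it in the direction of positive gain, at any nonzero speed, is driven to infinite speed in finite time by the filter alone. With $\Gamma=M^{-1}$, every solution exists for all time.

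The satellite example of~\cite{Ong} falls on the other side. Its inputs are orthonormal components of the acceleration, so $\Gamma=I$ gives $G=I$ and $N=0$ in Cartesian coordinates. The proof of Proposition~\ref{prop:suff} uses the data only near the safe annulus. The optimal-decay HOCBF filter simulated there is therefore forward complete.

\section{Conclusion}

For fully actuated mechanical systems with desired closed loops of the form~\eqref{sys:desired}, we proved that the optimal-decay filter is forward complete for all smooth compact constraints exactly when its weight is matched. The condition can be checked by dividing one cubic form and taking one exterior derivative. When it fails for analytic data, finite escape occurs for generic constraint functions, and no tuning prevents it. Constant weights fail on revolute serial manipulators with nonconstant inertia. Matched choices are $M^{-1}$ for desired controllers of linear growth and $M^{-2}$ for computed-torque controllers.

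The results concern a single constraint, full actuation and unbounded inputs. For $n\ge3$, the generic statement provides escaping solutions but does not show that they have positive measure. We obtained open sets of them only for suitable constraints and when $\Mc_1\ne\emptyset$. Multiple constraints, underactuation, and the behavior of an unmatched filter after its input saturates remain to be studied.

\end{document}
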